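# Competing with the Best Feature Scaling of a Kernel Machine in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing one scaling factor per feature for a nonlinear support vector machine is a non-convex problem, and a search for its global optimum takes time exponential in the number of features $d$. We show that a single linear program competes with this optimum. If the Gaussian kernel attains margin $\gamma$ under some unknown scaling, then the data are separated by a weighted vote of axis-parallel boxes with $O(\log(1/\gamma)(\log\log d)^3)$ faces each. Minimizing a generalization bound over such votes gives a quasi-polynomial learning algorithm, with no restriction on the scaling and no distributional assumption beyond the margin. For classifiers without an offset, the number of faces is independent of $d$ and the sample size is logarithmic in $d$. Statistical query and cryptographic lower bounds match the exponent of $d$ up to doubly logarithmic factors. Laplace, Matérn and rational quadratic kernels are also handled in quasi-polynomial time. With a full matrix in place of the scaling, statistical query algorithms need exponential time.

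**Keywords:** Feature Selection, Automatic Relevance Determination, Kernel Methods, Generalization Error Bounds, Computational Learning Theory.

## 1. Introduction

This paper studies feature scaling for nonlinear classifiers. A sample $S_n=\{(x^{(i)},y^{(i)})\}_{i=1}^n$ is given, with patterns $x^{(i)}\in\mathbb R^d$ and labels $y^{(i)}\in\{-1,1\}$. Feature $j$ is multiplied by a factor $\sigma_j\ge0$, and a Support Vector Machine (SVM) is trained on the result. The goal is a Generalization Error (GE) comparable to that guaranteed by the best $\sigma$.

For *linear* classifiers, Peleg and Meir (2005) showed that the data-dependent part of a GE bound can be minimized globally over the classifier and the scaling. Their change of variables relies on $\sigma_j$ entering the classifier only through its product with a weight. No such structure is available inside a Gaussian kernel.

The nonlinear problem is usually treated by local descent (Weston et al., 2000), (Chapelle et al., 2002), (Grandvalet and Canu, 2003). Srebro and Ben-David (2006) showed that $\tilde O(d+1/\gamma^2)$ patterns suffice for a global optimum of margin $\gamma$ to generalize, but this does not help to find one. Ruan et al. (2021) give guarantees at stationary points for $\ell_1$-type kernels, provided the signal consists of main effects and hierarchical interactions. The best distribution-free running time we can extract from known techniques is $d^{\tilde O(1/\gamma^2)}$. It comes from replacing each of $O(1/\gamma^2)$ kernel functions by a rational function and clearing denominators, as in (Beigel et al., 1995), (Klivans et al., 2004).

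We reduce the exponent from $1/\gamma^2$ to $\log(1/\gamma)$, up to doubly logarithmic factors, and show that it cannot be reduced further. The algorithm solves a linear program whose variables are the weights of boxes. It returns a classifier, and it neither computes nor searches for $\sigma$.

The main tool is an approximation theorem for the Gaussian function on a union of few balls. It is proved by Newton interpolation, with nodes chosen by a hierarchy of Winnow learners (Littlestone, 1988). For $T$ Boolean points, the fact that $\log T$ coordinates suffice to isolate one of them underlies (Ehrenfeucht and Haussler, 1989) and (Wigderson and Yehudayoff, 2016). Sherstov (2013) made polynomials on Boolean inputs robust to noise at an additive cost in degree. Here the balls may overlap and form a continuum, so there is no Boolean point to round to. Our measure on thresholds, and the use of a multiplicative gap around each threshold, follow Makarychev and Shan (2022).

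## 2. Background and notation

Norms of vectors are Euclidean, $\Sigma=\mathbf{diag}(\sigma)$, and $t_+=\max(t,0)$. The margin satisfies $0<\gamma\le1$, and
$$L=\ln(16/\gamma),\qquad \Lambda=\ln\ln(16d).$$

### 2.1 Definitions

**Definition 1 (Scaled kernel)** *An admissible kernel has the form*
$$K_\sigma(x,x')=\int e^{-s\|\Sigma(x-x')\|^2}\,d\pi(s),$$
*where $\pi$ is a probability measure with $\pi([1/t,t])\ge1-O(t^{-c})$ for some $c>0$. The Gaussian kernel is the case where $\pi$ is the unit mass at $1$.*

The Laplace and Matérn kernels ($\pi$ inverse gamma) and the rational quadratic kernels ($\pi$ gamma) are admissible. Implied constants depend only on $\pi$.

**Definition 2 (Separability)** *Labelled patterns are $\gamma$-separable if $y(f(x)+b)\ge\gamma$ holds for all of them, for some $\sigma\in\mathbb R_+^d$, some offset $b\in\mathbb R$, and some $f$ in the unit ball of the Hilbert space of $K_\sigma$. They are $\gamma$-separable without offset if one can take $b=0$.*

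**Definition 3 (Ensemble)** *A box of order $k$ is an intersection of at most $k$ sets $\{x:x_j\in I\}$, where each $I$ is a half-line. An ensemble of order $k$ and weight $W$ is an integral of indicators of such boxes against a signed measure of total variation at most $W$.*

When ensembles are multiplied, orders add and weights multiply. Substituting a monotone function of a single feature for each variable preserves order and weight. On a finite sample, every ensemble equals a finite combination of boxes.

**Definition 4 (Network)** *A network is a finite sum $f(x)=\sum_i\alpha_ie^{-s_i\|\Sigma(x-a_i)\|^2}$ with $\sum_i|\alpha_i|\le1$ and $s_i\in[1,2]$.*

### 2.2 Elementary facts

**Lemma 5 (Support vector expansion)** *If a sample is $\gamma$-separable, there are a scaling $\sigma$, a probability vector $\alpha$ and an offset $|b|\le1$ such that $f=\sum_i\alpha_iy^{(i)}K_\sigma(x^{(i)},\cdot)$ satisfies $y(f(x)+b)\ge\gamma^2/2$ on the sample. In the case without offset, $b=0$.*

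**Proof.** Let $\Phi$ be the feature map. Since $\|\Phi(x)\|=1$, the original offset may be taken in $[-1,1]$. The vectors $y^{(i)}(\Phi(x^{(i)}),1)$ then have margin at least $\gamma/\sqrt2$. The point $v$ of least norm in their convex hull has inner product at least $\|v\|^2\ge\gamma^2/2$ with each of them. Without offset, omit the last coordinate. □

**Lemma 6 (Covering)** *Let $f$ be a network with $\Sigma$ the identity, and let $0<\epsilon\le1$. Then $\{|f|\ge\epsilon\}$ is covered by at most $2/\epsilon$ balls of radius $r=2\sqrt{\ln(2/\epsilon)}$.*

**Proof.** If $|f(x)|\ge\epsilon$, the terms with $\|x-a_i\|\le r/2$ have $\sum|\alpha_i|\ge\epsilon/2$. So at most $2/\epsilon$ such points are pairwise more than $r$ apart. Take a maximal family of them as centers. □

## 3. The Generalization Error Bounds

Our main result removes the scaling variables from the problem.

**Theorem 7** *For every $\gamma$-separable sample there is an ensemble $g$ of order $k$ and weight $W$ with $y^{(i)}g(x^{(i)})\ge1$ for all $i$, where $k$ and $W$ are as follows.*

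| Case | Kernel | $k$ | $W$ |
|---|---|---|---|
| (a) | Gaussian | $O(L\Lambda^3)$ | $(16d)^{O(k)}$ |
| (b) | Gaussian, without offset | $O(L\ln^3L)$ | $e^{O(kL)}$ |
| (c) | any admissible kernel | $O(L^2\Lambda^3)$ | $(16d)^{O(k)}$ |

The proof is given in Section 4. Fix one of the three cases and consider the linear program
$$\begin{array}{ll}\text{minimize}&\frac1n\sum_i\xi_i\\ \text{subject to}&y^{(i)}\sum_Bw_B\mathbf 1_B(x^{(i)})\ge1-\xi_i,\quad \xi_i\ge0,\quad i=1,\dots,n\\&\sum_B|w_B|\le W.\end{array}\tag{1}$$
It has one box $B$ for each subset of the sample cut out by a box of order $k$. If every feature takes at most $V\le n$ values on the sample, there are at most $(4dV)^k$ such subsets.

Let $\hat\eta_\gamma$ be the least fraction of patterns whose removal leaves the sample $\gamma$-separable in the chosen case. This is the *global* minimum of the empirical margin error over all scalings and all classifiers.

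**Theorem 8** *Let $S_n$ be drawn independently from any distribution, and let $\hat g=\sum_Bw_B\mathbf 1_B$ solve (1). With probability at least $1-\delta$,*
$$\mathbf P(y\hat g(x)\le0)\le(1+W)\hat\eta_\gamma+\Delta_n,\qquad \Delta_n=O\left(W\sqrt{\frac{k\ln(4dn)}n}+\sqrt{\frac{\ln(2/\delta)}n}\right).$$

**Proof.** We use the standard margin bound (Koltchinskii and Panchenko, 2002). With probability $1-\delta$, uniformly over a class, the GE is at most the empirical hinge loss plus $O(\hat R_n+\sqrt{\ln(2/\delta)/n})$, where $\hat R_n$ is the empirical Rademacher complexity. The ensembles form $W$ times the symmetric convex hull of the boxes, so the finite class bound gives $\hat R_n=O(W\sqrt{k\ln(4dn)/n})$. Thus every ensemble of order $k$ and weight $W$ satisfies
$$\mathbf P(yg(x)\le0)\le\frac1n\sum_i\big(1-y^{(i)}g(x^{(i)})\big)_++\Delta_n.\tag{2}$$
Problem (1) minimizes the right side. Apply Theorem 7 to a largest $\gamma$-separable subsample. The resulting ensemble has zero loss there, and loss at most $1+W$ on every other pattern. □

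**Remark 9** *Theorems 7 and 8 remain true if each feature may undergo an arbitrary unknown monotone transformation before it is scaled, since such transformations preserve ensembles.*

## 4. Derivation of the algorithm

Ensembles are invariant under scaling, so in Sections 4.1 and 4.2 we absorb $\Sigma$ into the patterns.

### 4.1 Convexification

The following theorem bounds a Gaussian from both sides everywhere, with bounds that nearly agree on a prescribed union of balls.

**Theorem 10 (Sandwich)** *Let $\mathcal K=\prod_j[0,\ell_j]$, where $\sum_j\ell_j^2\le H$ and $H\ge16$. Let $c_1,\dots,c_T\in\mathcal K$ and $\lambda\ge\max(1,\ln(T+1))$. There are ensembles $g^-,g^+$ of order $k=O(\lambda(\ln\ln H)^3)$ and weight $H^{O(k)}$ such that, for $z\in\mathcal K$,*

1. *$g^-(z)\le e^{-\lambda\|z\|^2}\le g^+(z)$;*
2. *$g^+(z)-g^-(z)\le e^{-4\lambda}$ if $\|z-c_t\|\le1$ for some $t$.*

See Appendix A for the proof. It yields an approximation that is uniform on the whole space.

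**Theorem 11 (Rational approximation)** *For every network $f$ and $0<\epsilon\le1$ there are ensembles $P$ and $Q\ge1$, of order $k=O(\Lambda^3\ln(2/\epsilon))$ and weight $(16d)^{O(k)}$, with $|f-P/Q|\le2\epsilon$ on $\mathbb R^d$.*

**Proof.** Take the balls of Lemma 6, and consider one term $e^{-s\|x-a\|^2}$ of $f$. Define $z(x)\in[0,1]^{2d}$ by
$$z_{j,\pm}(x)=\min\{1,(\pm(x_j-a_j))_+/r\}.$$
This map is $1/r$-Lipschitz, so it sends each of the balls into a unit ball. Apply Theorem 10 to the images of the centers, with $H=16d$ and $\lambda=sr^2\ge4\ln(2/\epsilon)$.

If no coordinate is truncated, the term equals $e^{-\lambda\|z\|^2}$. Otherwise it lies between $0$ and $e^{-\lambda\|z\|^2}\le e^{-\lambda}$. Hence it always lies between $g^--e^{-\lambda}$ and $g^+$. On the balls these differ by at most $2e^{-\lambda}\le\epsilon^2$.

Sum over the terms, exchanging the two bounds for negative coefficients. This gives ensembles $f^-\le f\le f^+$ with $f^+-f^-\le\epsilon^2$ wherever $|f|\ge\epsilon$. Set
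$$P=f^-,\qquad Q=1+(f^+-f^-)/\epsilon.$$
Where $|f|\ge\epsilon$, we have $|P-fQ|\le\epsilon^2+\epsilon\le2\epsilon Q$. Elsewhere $|P|\le\epsilon+f^+-f^-=\epsilon Q$, so again $|f-P/Q|\le2\epsilon$. □

**Proof of Theorem 7(a) and (c).** Take $f,b$ from Lemma 5. In case (a), $f$ is a network. Theorem 11 with $\epsilon=\gamma^2/8$ gives $y(P/Q+b)\ge\gamma^2/4$ on the sample, so $g=4\gamma^{-2}(P+bQ)$ works.

In case (c), choose $N=O(L)$ with $\pi([2^{-N},2^N))\ge1-\gamma^2/8$. Discard the other values of $s$, and split the remaining part of $f$ into $2N$ pieces according to $s\in[2^l,2^{l+1})$. By Carathéodory's theorem, piece $l$ agrees on the sample with a network for the scaling $2^{l/2}\sigma$. Approximate it by $P_l/Q_l$ within $\gamma^2/(16N)$. Then $y(b+\sum_lP_l/Q_l)\ge\gamma^2/4$, and multiplying by $4\gamma^{-2}\prod_lQ_l$ gives the ensemble. □

### 4.2 The dual problem

To remove the dependence on $d$ we pass to the dual. The *edge* of a box $B$ under a distribution $\mu$ on the sample is $|\mathbf E_\mu y\mathbf 1_B(x)|$. By the minimax theorem, the conclusion of Theorem 7 holds if every $\mu$ admits a box of order $k$ with edge at least $1/W$. We begin with distributions on a single ball.

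**Lemma 12** *Suppose that $\|x\|\le R$ and $yf(x)\ge\gamma$ on the support of $\mu$, where $f$ is in the unit ball of the Gaussian space. Then some box of order $O(R^2+L)$ has edge at least $e^{-O(R^2+L)}$.*

This lemma is proved in Appendix B.

**Proof of Theorem 7(b).** By Lemmas 5 and 6, the sample lies in $T\le4/\gamma^2$ balls of radius $r=O(\sqrt L)$. Given $\mu$, choose one of them with mass at least $1/T$ and translate its center to the origin. Call a center $c$ *far* if $\|c\|\ge3r$. Define
$$z_{j,\pm}(x)=\max_{c\text{ far}}\frac3{\|c\|}\min\{(\pm x_j)_+,(\pm c_j)_+\},$$
with $z=0$ if no center is far.

Each coordinate of $z$ is monotone in one feature. The map is $1/r$-Lipschitz, $z(0)=0$, and $\|z(c)\|\ge3$ for far $c$. Its range lies in a set $\mathcal K$ with $\sum\ell_j^2\le9T$. In particular $\|z\|\le1$ on the chosen ball. A sample point with $\|x\|>4r$ lies in a ball with a far center, so it has $\|z\|\ge2$.

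Let $\beta=e^{-O(L)}$ be the edge guaranteed by Lemma 12 for $R=4r$, and put $\lambda=\ln(3T/\beta)=O(L)$. Apply Theorem 10 to the images of the centers with $H=16T$. On the sample, $g^+(z(x))$ is within $2e^{-4\lambda}$ of
$$\psi(x)=e^{-\lambda\|z(x)\|^2}\,\mathbf 1[\|x\|\le4r].$$
Moreover $\mathbf E_\mu\psi\ge e^{-\lambda}/T$. Lemma 12, applied to the distribution proportional to $\psi\mu$, gives a box $B$ of order $O(L)$ with
$$|\mathbf E_\mu\,y\,g^+(z(x))\mathbf 1_B(x)|\ge\beta e^{-\lambda}/T-2e^{-4\lambda}\ge e^{-2\lambda}.$$
The function $g^+(z(x))\mathbf 1_B(x)$ is an ensemble of order $k=O(L\ln^3L)$ and weight $e^{O(kL)}$. So one of its boxes has edge at least $e^{-O(kL)}$. □

### 4.3 The algorithm

The size of (1) depends on the number of values per feature. For the Gaussian kernel this number can be reduced without knowing $\sigma$.

**Lemma 13 (Rounding)** *Let the features be $\kappa$-bit integers, and let the sample be $\gamma$-separable for the Gaussian kernel. In polynomial time one can compute a nondecreasing map for each feature, with $\mathrm{poly}(d,\kappa,1/\gamma)$ values, such that the mapped sample is $(\gamma^2/8)$-separable. Separability without offset is preserved in the same sense.*

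Appendix C contains the proof. The algorithm is as follows.

1. Round the features by Lemma 13.
2. Solve (1) on the rounded sample, with $k$ and $W$ set for margin $\gamma^2/8$.
3. Classify a new pattern by the sign of $\hat g$ at its rounded value.

**Corollary 14** *Suppose the support of a distribution on labelled $\kappa$-bit patterns is $\gamma$-separable for the Gaussian kernel. The algorithm attains GE at most $\epsilon$, with probability $1-\delta$, in time*
$$(16d\kappa/\gamma)^{O(k)}\,\mathrm{poly}(1/\epsilon,\ln(1/\delta)),\qquad k=O(L\Lambda^3).$$
*Without offset one can take $k=O(L\ln^3L)$, and $e^{O(kL)}\mathrm{poly}(1/\epsilon)\ln(2d/\delta)$ patterns suffice.*

**Proof.** By Lemma 13 and Theorem 7, the optimal value of (1) is zero. The rounding maps are monotone, so the output is an ensemble in the original features and (2) applies. Choose $n$ with $\Delta_n\le\epsilon$. The program has $(16d\kappa/\gamma)^{O(k)}$ boxes. □

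For the other admissible kernels, omit step 1. The time $(nd)^{O(k)}$ is then still quasi-polynomial in $d$, $1/\gamma$ and $1/\epsilon$.

## 5. Relation to junta learning and metric learning

We now show that the exponent is nearly optimal, and that it depends on $\Sigma$ being diagonal. Two known results are used.

- Learning a class of $N$ parities to error $1/4$ under the uniform distribution requires $N^{\Omega(1)}$ Statistical Queries (SQ) or tolerance $N^{-\Omega(1)}$ (Blum et al., 1994). We then say that the SQ complexity is $N^{\Omega(1)}$.
- Assume that Learning With Errors (LWE) in dimension $m$ has no $2^{o(m)}$-time distinguisher (Vardi, 2026, Assumption 2.1). Then functions of $\lfloor\log_2d\rfloor$ out of $d$ Boolean variables cannot be learned in time $d^{o(\log d/(\log\log d)^2)}$, whatever the form of the hypothesis (Vardi, 2026, Theorem 3.1).

**Theorem 15** *Consider $\gamma$-separable problems on $\{0,1\}^d$, for the Gaussian kernel without offset. Put $k_0=\lfloor2\log_2(1/\gamma)\rfloor-1$ and $k_1=\lfloor1/(2\gamma^2)\rfloor-1$.*

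1. *If $1\le k_0\le d$, the conclusion of Theorem 7 fails for every $k<k_0$ and every $W$.*
2. *If $1\le k_0\le\sqrt d$, the SQ complexity is $d^{\Omega(k_0)}$.*
3. *Under the LWE assumption, no algorithm learns margin $\gamma=(2d)^{-1/2}$ in time $d^{o(\log d/(\log\log d)^2)}$.*
4. *If $\Sigma$ may be any matrix and $1\le k_1\le d$, the SQ complexity is $\binom d{k_1}^{\Omega(1)}$.*

**Proof.** Suppose $Ax$ takes $N$ values on the cube and determines the label. Take $\Sigma=tA$, and let $f$ be the sum of one kernel function per value, signed by its label. As $t\to\infty$, we have $\|f\|^2\to N$ and $yf(x)\to1$. So margin $(2N)^{-1/2}$ is attained.

If $A$ projects onto $k_0$ coordinates, this shows that every function of $k_0$ variables is $\gamma$-separable. Parts 2 and 3 follow. So does part 1, because a parity of $k_0$ variables is uncorrelated with every box of smaller order. For part 4, a sum of $k_1$ variables takes $k_1+1$ values and determines their parity. □

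At the margin in part 3, Corollary 14 gives time $d^{O(\log d\,(\log\log d)^3)}$. At margin $\Theta(d^{-1/2})$, part 4 gives $2^{\Omega(d)}$ for full matrices. This separation holds within the SQ model, since edges of boxes are statistical queries and boosting can be carried out in that model (Aslam and Decatur, 1998).

## 6. Summary and future work

A convex program of quasi-polynomial size competes with the best feature scaling of a nonlinear kernel machine. For the Gaussian kernel, the exponent of $d$ is $\log(1/\gamma)$ up to doubly logarithmic factors. Thus arbitrary scalings of all the features are essentially no harder than selecting $2\log_2(1/\gamma)$ Boolean ones.

The result concerns asymptotic complexity, and the constants in the proof are large. Margin violations are tolerated only at the price of the factor $1+W$. It remains open whether $W$ can be made polynomial in $1/\gamma$ in case (b), and whether the exponent $L^2$ in case (c) is necessary.

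## References

J. Aslam and S. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*, 141, 1998.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

O. Chapelle, V. Vapnik, O. Bousquet, and S. Mukherjee. Choosing multiple parameters for support vector machines. *Machine Learning*, 46, 2002.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

Y. Grandvalet and S. Canu. Adaptive scaling for feature selection in SVMs. In *NIPS 15*, 2003.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68, 2004.

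V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

K. Makarychev and L. Shan. Explainable k-means. Don't be greedy, plant bigger trees! In *STOC*, 2022.

D. Peleg and R. Meir. Feature selection by global minimization of a generalization bound. CCIT Report 533, Technion, 2005.

F. Ruan, K. Liu, and M. I. Jordan. Taming nonconvexity in kernel feature selection: Favorable properties of the Laplace kernel. arXiv:2106.09387, 2021.

A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 9, 2013.

N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.

G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

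J. Weston, S. Mukherjee, O. Chapelle, M. Pontil, T. Poggio, and V. Vapnik. Feature selection for SVMs. In *NIPS 13*, 2000.

A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 102, 2016.

## Appendix A. Proof of Theorem 10

We first approximate an exponential at a single scale $D$. The error may grow with $\|z\|$, but the exponent of this growth does not depend on the accuracy parameter $m$. This will allow approximations at different scales to be multiplied.

**Lemma 16** *There is an absolute constant $D_*\ge e$ with the following property. In the setting of Theorem 10, let $D\ge D_*$ and $M>0$, and let $m\ge\max(\lambda,M)$ be an integer. There are ensembles $P,E$ of order $N=O(m\ln\ln H)$ and weight $H^{O(N)}$ such that*
$$|e^{-M\|z\|^2/D}-P(z)|\le E(z)\quad\text{for all }z\in\mathcal K,$$
*and such that every $z\in\mathcal K$ within distance $1$ of a center satisfies*
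$$E(z)\le e^M\max(\|z\|^2,D)^{30\lambda}D^{-m/25}.\tag{3}$$

**Proof.**

*Step 1: cuts.* A cut is a pair $\omega=(j,\tau)$ with $0\le\tau<\ell_j$. Give the cuts the measure $d\nu=2\tau\,d\tau$, whose total mass is at most $H$. Write $\omega/2=(j,\tau/2)$. For a nonnegative vector $p$, let $X(p)$ be the set of cuts with $\tau<p_j$. Then $\nu(X(p))\le\|p\|^2$, with equality for $p\in\mathcal K$. Hence for $z,p\in\mathcal K$,
$$\|z\|^2-\|p\|^2=\int\chi_{p,\omega}(z)\,d\nu(\omega),\qquad\chi_{p,\omega}(z)=\mathbf 1[\omega\in X(z)]-\mathbf 1[\omega\in X(p)].\tag{4}$$
As a function of $z$, $\chi_{p,\omega}$ is plus or minus the indicator of a box of order one.

If $z,c\in\mathcal K$ and $\|z-c\|\le1$, then for every nonnegative $p$,
$$\nu\big((X(z)\triangle X(c))\cap X(p)\big)\le\sum_j2p_j|z_j-c_j|\le2\|p\|,\tag{5}$$
$$\nu\{\omega\in X(z):\omega/2\notin X(c)\}\le\sum_{j:\,z_j>2c_j}z_j^2\le4.\tag{6}$$

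*Step 2: the guesses.* We define a rule that maps each sequence of cuts to a guess $p\in\mathcal K$. The rule does not depend on $z$.

Add a center $c_0=0$. Put $q=\lambda/m$ and $\rho_s=D^{(17/16)^s}$. Let $S\ge1$ be the least index with $\rho_S>H$, so that $S=O(\ln\ln H)$.

Each level $s=0,\dots,S$ keeps a weight for every center, initially $1$. Let $Z_s$ be the total weight at level $s$. Say that a center $c$ *contains* $\omega$ if $\omega\in X(c)$. Let $p_s\in\mathcal K$ be the point for which $X(p_s)$ consists of the cuts whose containing centers have total weight greater than $qZ_s$. Its coordinates are weighted quantiles of those of the centers.

The *active level* is the largest $s$ with $\|p_s\|^2\ge\rho_s$, or $0$ if there is none. The guess is $p_s$ for this $s$. Thus
$$s<S,\qquad D+\|p_s\|^2\ge\rho_s,\qquad\|p_i\|^2<\rho_i\ \text{ for }i>s.\tag{7}$$
The next cut $\omega$ changes the weights in one of two ways.

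- *Demotion*, if $\omega\in X(p_s)$. At level $s$, halve the weights of the centers containing $\omega$.
- *Promotion*, if $\omega\notin X(p_s)$. At level $s$, double the weights of the centers containing $\omega$. At every level $i>s$ with $\omega/2\notin X(p_i)$, double the weights of the centers containing $\omega/2$.

A *history* is a sequence of cuts that does not continue past its $m$th promotion. It is *finished* if it has $m$ promotions.

A promotion multiplies each $Z_i$ by at most $1+q$. A demotion at level $s$ multiplies $Z_s$ by at most $1-q/2$. The weights of $c_0$ never change. So if $n_s$ counts the demotions at level $s$, every history satisfies
$$1\le Z_s\le e^{2\lambda-qn_s/2},\qquad\text{and hence}\qquad n_s\le4m.\tag{8}$$
Histories therefore have length at most $N=m+4m(S+1)$.

*Step 3: the expansion.* Let $F(v)=e^{-Mv/D}$ and $u=\|z\|^2$. For a history $h$ of length $i$, let $v_1,\dots,v_i$ be the squared norms of the guesses preceding its cuts, and let $v_{i+1}$ be that of the next guess. Let $\chi_h$ be the product of the $i$ corresponding factors $\chi_{p,\omega}$. Divided differences satisfy
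$$F[v_1,\dots,v_i,u]=F[v_1,\dots,v_{i+1}]+(u-v_{i+1})F[v_1,\dots,v_{i+1},u].$$
Starting from the empty history, apply this identity at every unfinished history and expand $u-v_{i+1}$ by (4). We obtain
$$F(u)=\int_{\text{unfinished}}F[v_1,\dots,v_{i+1}]\,\chi_h(z)\,dh+\int_{\text{finished}}F[v_1,\dots,v_i,u]\,\chi_h(z)\,dh,$$
where $dh$ is $\nu^{\otimes i}$ on histories of length $i$. Let $P(z)$ be the first integral.

For $v\ge0$, the Hermite–Genocchi formula gives
$$|F[v_1,\dots,v_i,v]|\le\int_{t\ge0,\ \sum t_l\le M/D}e^{-\sum_lt_lv_l}\,dt\le e^M\prod_{l=1}^i\frac1{D+v_l}.$$
The second integral is therefore bounded in absolute value by
$$E(z)=e^M\int_{\text{finished}}a_h(z)\,dh,\qquad a_h(z)=\frac{|\chi_h(z)|}{\prod_{l\le i}(D+v_l)}.$$
Both $P$ and $E$ are ensembles of order $N$ and weight at most $e^M(N+1)H^N$.

*Step 4: the error near a center.* Fix $z$ and a center $c$ with $\|z-c\|\le1$. Put $U=\max(u,D)$ and $I=\{s:\rho_s\le U^2\}$. For a history $h$, let $m'$ be its number of promotions and let $2^{e_s}$ be the weight of $c$ at level $s$. Define
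$$\Psi(h)=D^{m'/20}\prod_{s=0}^S(1-\rho_s^{-1/20})^{n_s}\prod_{s\in I}\rho_s^{-e_s/4}.$$
Consider an unfinished history with active level $s$, and write $\rho=\rho_s$ and $V=D+\|p_s\|^2\ge\rho$. We claim that
$$\frac1V\int|\chi_{p_s,\omega}(z)|\,\frac{\Psi(h\omega)}{\Psi(h)}\,d\nu(\omega)\le1.\tag{9}$$

The demotions that contribute are the cuts in $X(p_s)\setminus X(z)$, which have measure at most $V$. Those that lower $e_s$ lie in $X(c)$, so by (5) they have measure at most $2\sqrt V$. The total contribution of demotions is thus at most
$$(1-\rho^{-1/20})(1+2\rho^{-1/4}).$$

The promotions that contribute are the cuts in $X(z)\setminus X(p_s)$. They lower no $e_l$. We show that, apart from the factor $D^{1/20}$, they contribute at most $20\rho^{-1/8}$. If $s\notin I$, this follows from $u/V\le\rho^{-1/2}$.

Suppose $s\in I$. Define the *class* of such a cut $\omega$ as the least $i>s$ for which $\omega/2\in X(p_i)$ or $u\le\rho_i$. It exists because $u<\rho_S$. By (7), the cuts of class $i$ lie in $X(p')$ for some $p'$ with $\|p'\|^2\le4\rho_i$: take $p'=z$ if $u\le\rho_i$, and $p'=2p_i$ otherwise. There are four kinds of cuts.

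1. *Class $s+1$, with $\omega\notin X(c)$.* By (5) these contribute at most $4\sqrt{\rho_{s+1}}/\rho=4\rho^{-15/32}$.
2. *Class $s+1$, with $\omega\in X(c)$.* These raise $e_s$, so they contribute at most $4(\rho_{s+1}/\rho)\rho^{-1/4}=4\rho^{-3/16}$.
3. *Class at least $s+2$, with $\omega/2\notin X(c)$.* By (6) these contribute at most $4/\rho$ in total.
4. *Class $i\ge s+2$, with $\omega/2\in X(c)$.* Every level $l$ with $s<l<i$ has $\rho_l<u$ and $\omega/2\notin X(p_l)$. So $l\in I$ and $e_l$ rises. The contribution is at most
$$\frac{4\rho_i}\rho\prod_{s<l<i}\rho_l^{-1/4}=4\rho^{1/16}\prod_{s<l<i}\rho_l^{-3/16}.$$
For large $D_*$, the sum over $i\ge s+2$ is at most $8\rho^{-1/8}$.

These add up to at most $20\rho^{-1/8}$. Since $D\le\rho$, the left side of (9) is at most
$$1-\rho^{-1/20}+2\rho^{-1/4}+20\rho^{-3/40}.$$
This is at most $1$ for large $D_*$, which proves the claim.

The empty history has $\Psi=1$, so iterating (9) gives $\int_{\text{finished}}a_h(z)\Psi(h)\,dh\le1$. It remains to bound $\Psi$ from below on finished histories. By (8), $e_s\le3\lambda$ and $n_s\le4m$. Summing a geometric series gives $\sum_{s\in I}\ln\rho_s\le34\ln U$. For large $D_*$ we also have $\prod_s(1-\rho_s^{-1/20})^4\ge1/2$, and therefore
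$$\Psi(h)\ge D^{m/20}2^{-m}U^{-30\lambda}\ge D^{m/25}U^{-30\lambda}.$$
This proves (3). □

**Proof of Theorem 10.** Put $J=\lceil\log_2\ln H\rceil$ and $D_0=J\max(D_*,240)$, and let $D_l=D_0^{2^l}$ for $0\le l<J$. Set
$$M=\lambda\Big/\sum_lD_l^{-1},\qquad m=\lceil100M\rceil.$$
Then $120\lambda J\le M\le\lambda D_0$. With $u=\|z\|^2$ and $F_l=e^{-Mu/D_l}$, we have $e^{-\lambda u}=\prod_lF_l$.

Let $P_l,E_l$ be given by Lemma 16 at scale $D_l$. The ensemble $G_l=P_l+E_l$ satisfies $F_l\le G_l\le F_l+2E_l$ on $\mathcal K$. Define
$$g^+=\prod_lG_l,\qquad\Gamma=\sum_l2E_l\prod_{l'\ne l}G_{l'},\qquad g^-=g^+-\Gamma.$$
Telescoping gives $0\le g^+-\prod_lF_l\le\Gamma$, which is the first assertion. The order is $k=O(Jm\ln\ln H)=O(\lambda(\ln\ln H)^3)$, and the weight is $H^{O(k)}$.

Now let $z$ be within distance $1$ of a center. By (3),
$$E_l\le D_l^{-2M}\ \text{ if }u\le D_l^4,\qquad E_l\le u^{30\lambda}\ \text{ otherwise.}$$
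Each of the $J$ terms of $\Gamma$ has one factor for every $l$, and that factor is at most $F_l+2E_l$.

If $u\le D_0^4$, every term has one factor at most $2D_0^{-2M}$, and its other factors are at most $3$.

If $u>D_0^4$, choose $l$ with $D_l^2<u\le D_l^4$. This is possible because $u\le H\le D_{J-1}^4$. Then $F_l\le e^{-M\sqrt u}\le u^{-M/2}$ and $E_l\le u^{-M/2}$. Every other factor is at most $3u^{30\lambda}$. Each term is therefore at most
$$3^Ju^{30\lambda J-M/2}\le3^Ju^{-M/4}\le3^JD_0^{-M}.$$
In both cases $\Gamma\le J3^Je^{-M}\le e^{-4\lambda}$. □

## Appendix B. Proof of Lemma 12

Let $\Phi$ be the Gaussian feature map, and let $(x',y')$ be an independent copy of $(x,y)\sim\mu$. The vector $\mathbf E\,ye^{\|x\|^2}\Phi(x)$ has inner product at least $\gamma$ with $f$. Its squared norm is $\mathbf E\,yy'e^{2\langle x,x'\rangle}$. So some $a$ with $\|a\|\le R$ satisfies
$$|\mathbf E\,ye^{2\langle a,x\rangle}|\ge\gamma^2.\tag{10}$$

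Write $a=\|a\|w$ with $\|w\|=1$, and let $v(x)=\langle w,x\rangle/R$. For a fixed $x$ in the support, draw $j$ with probability $w_j^2$ and put $Y=x_j/(Rw_j)$. Then $Y$ has mean $v(x)$ and second moment at most $1$. Hence the functions
$$h_\tau(x)=\mathbf P_j(Y>\tau)-\mathbf P_j(Y<-\tau)$$
satisfy $v=\int_0^\infty h_\tau\,d\tau$ and $|h_\tau|\le\min(1,\tau^{-2})$. Each $h_\tau$ is an ensemble of order $1$ and weight $2$.

Let $\beta$ be the largest edge of a box of order $m$. For $i\le m$,
$$\Big|\mathbf E\,y\prod_{l=1}^ih_{\tau_l}\Big|\le\min\Big\{2^i\beta,\ \prod_l\min(1,\tau_l^{-2})\Big\}\le(2^i\beta)^{1/4}\prod_l\min(1,\tau_l^{-3/2}).$$
Integrating over $\tau_1,\dots,\tau_i$ gives $|\mathbf E\,yv^i|\le3^i(2^i\beta)^{1/4}\le4^i\beta^{1/4}$. For $i>m$ we use $|\mathbf E\,yv^i|\le1\le4^{i-m}$. Expanding the exponential in (10) now yields
$$\gamma^2\le e^{8R^2}(\beta^{1/4}+4^{-m}).$$
Choose $m=O(R^2+L)$ with $4^{-m}\le\gamma^2e^{-8R^2}/2$. Then $\beta\ge(\gamma^2e^{-8R^2}/2)^4$. □

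## Appendix C. Proof of Lemma 13

Put $\epsilon=\gamma^2/4$, $T=\lfloor2/\epsilon\rfloor$, $r=2\sqrt{\ln(2/\epsilon)}$ and $\theta=1/\lceil3r\sqrt d/\epsilon\rceil$.

For each feature $j$ and each label, choose at most $T$ *anchors* on the line that minimize the largest distance from a value of that class to its nearest anchor. This one-dimensional problem is solvable in polynomial time, with anchors at midpoints of pairs of values. Let $A_j$ contain the anchors of both labels.

Round feature $j$ to the nearest point of the grid formed by the points $a$ and $a\pm\frac12(1+\theta)^i$, where $a\in A_j$ and $0\le i\le O(\kappa/\theta)$. This map is nondecreasing. A nonzero distance from a sample value to $A_j$ is at least $1/2$, so the map moves $x_j$ by at most $\theta\,\mathrm{dist}(x_j,A_j)$.

For the analysis, take $\sigma,f,b$ from Lemma 5. By symmetry assume $b\le0$. The positive patterns satisfy $f\ge\epsilon$. By Lemma 6 and the optimality of the anchors, each of them has
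$$\sigma_j\,\mathrm{dist}(x_j,A_j)\le r\quad\text{for all }j.\tag{11}$$
If $b\ge-\epsilon$, the negative patterns satisfy $f\le-\epsilon$, and (11) holds for them too.

Suppose a pattern has $\sigma_j\,\mathrm{dist}(x_j,A_j)\le3r$ for all $j$. Then it moves by at most $3\theta r\sqrt d\le\epsilon$ in the scaled norm. Since $f$ is $1$-Lipschitz in that norm, its margin remains at least $\gamma^2/4$.

Any other pattern is negative, and its existence implies $b<-\epsilon$. After rounding, one of its coordinates is at scaled distance more than $2r$ from $A_j$. By (11), it is then at scaled distance more than $r$ from every original positive pattern. Only those patterns have positive coefficients in $f$. So at the rounded pattern $f\le e^{-r^2}\le\epsilon/2$, and $f+b\le-\gamma^2/8$.

Since $f$ has norm at most $1$, the same $\sigma,f,b$ separate the rounded sample with margin $\gamma^2/8$. □
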